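# Why Depth Does Not Remove the Unigram Trap: Local Minima of Weight-Tied Transformers on Stationary Sources

Claude

*Autonomous unpublished manuscript*

## Abstract

A one-layer Transformer with tied embeddings, trained on a binary Markov chain, can stop at a bad local minimum that predicts only token frequencies. Makkuva et al. proved this, observed that deeper models escape, and left the deep case open. We determine when such minima exist at every depth, for every vocabulary size, and for general stationary sources. If the width is smaller than the context length, every source has an attracting minimum with collapsed embeddings. For larger widths, a nondegenerate minimum of this kind exists exactly when some linear combination of the lag covariances is positive definite. Neither condition involves depth. We also classify the degenerate minima of wide networks and find sharp context-length thresholds for Markov chains and for generic sources. Depth does change the curvature at random weights. For wide unnormalized networks with weight variance $\kappa/d$ and negatively correlated tokens, the collapsed point changes from a local minimum to a strict saddle at depth of order $\kappa^{-2}$.

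## 1 Introduction

Many language models use one matrix both to embed tokens and to score the next token (Press & Wolf, 2017). The simplest predictor such a model can represent is the **frequency distribution**, or unigram, which ignores the context. Training curves often flatten at its loss, and collapsed networks can remain there (Wang et al., 2026; Hofmann & Mäder, 2026). Whether a small perturbation can restart learning depends on whether the network is at a saddle or a local minimum.

Makkuva et al. (2024a) studied this question for a one-layer Transformer on a binary Markov chain with switching probabilities $p,q$. They proved that weight tying creates a bad local minimum at the unigram when $p+q>1$. Makkuva et al. (2024b) analyzed two- and three-parameter reductions of the same model and found such minima for $p+q<1$ as well.

In their experiments, models with two or more layers left the plateau. They suggested that local minima might survive while depth changes the curvature, and they posed the characterization at higher depth as an open problem (Makkuva et al., 2024a, §3.3 of the original preprint). The recent analysis of tied embeddings by Choi et al. (2026) allows large vocabularies, but its model has no attention and a one-token context.

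Our starting point is the analysis of Post-Norm rank collapse by Wang et al. (2026). At the frequency distribution, prediction errors sum to zero. They show that this cancellation annihilates the gradient of every collapsed layer, whatever its weights. They do not study weight tying or local minimality. We apply the cancellation across sequences instead of positions and carry it to second order. The entire stack then enters the Hessian only through its outputs and its Jacobian at a single input. Their prefix-averaging description of causal attention supplies the Jacobians we need.

Our contributions are the following.

1. **Existence at Every Depth.** We give necessary and sufficient conditions for a collapsed local minimum. They are the same without normalization, with Pre-Norm, and with Post-Norm.

2. **Sharp Context Thresholds.** With $v$ tokens, context length $v-1$ yields an attracting bad minimum for every invertible Markov chain. Context length $v(v-1)/2$ yields one for almost every stationary source. This holds at every width and depth, and neither threshold can be lowered.

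3. **A Depth Threshold at Random Weights.** We prove that depth turns the collapsed point of a wide random network into a strict saddle, and we locate the required depth up to a constant factor.

Section 3.1 computes the curvature, Section 3.2 classifies the minima, and Section 3.3 treats random weights. Section 4 works out examples. All proofs are in the appendix.

## 2 Preliminaries

Let $n\ge2$ be the context length, $v\ge2$ the vocabulary size, $d$ the width, and $L\ge1$ the number of layers. The number of heads $H$ divides $d$, and the feed-forward width is $d_{\rm ff}\ge d$. Vectors in $\mathbb R^d$ are rows. The prefix-averaging matrix $C_n$ has entries $(C_n)_{ij}=1/i$ for $j\le i$ and $0$ otherwise.

**Stationary Sources.** A source is a random sequence $(x_1,\dots,x_{n+1})\in[v]^{n+1}$ such that $(x_1,\dots,x_n)$ and $(x_2,\dots,x_{n+1})$ have the same law. Random windows of a finite corpus, read cyclically, are an example. We assume the marginal $\pi$ is positive and write $\mathcal L_{\rm freq}$ for its entropy.

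Let $\mathcal F$ be the space of functions $f:[v]\to\mathbb R$ with $\mathbb Ef(x_1)=0$, normed by $\|f\|^2=\mathbb Ef(x_1)^2$. The **lag covariances** are
$$M_k(f,g)=\mathbb E[f(x_1)g(x_{k+1})],\qquad f,g\in\mathcal F,\quad 1\le k\le n.$$

**Weight-Tied Transformer Architecture.** Row $i$ of the input is $E_{x_i}+\mathbf p_i$, where $E\in\mathbb R^{v\times d}$ is the token embedding and $\mathbf p_i$ is a learned position embedding. Each layer has two branches. The first is causal multi-head softmax attention with $W_Q,W_K,W_V,W_O\in\mathbb R^{d\times d}$ and scores divided by $\sqrt{d/H}$. The second is $\mathrm{FFN}(X)=\phi(XW_1)W_2$. A branch $B$ is applied in one of three ways:
$$\text{No-Norm: }X+B(X),\qquad \text{Pre-Norm: }X+B(\mathrm{RMS}(X)),\qquad \text{Post-Norm: }\mathrm{RMS}(X+B(X)).$$
Pre-Norm ends with one more normalization. Each $\mathrm{RMS}(\mathbf x)=\mathbf g\odot\mathbf x/\sqrt{|\mathbf x|^2/d+\epsilon}$ has a learned gain $\mathbf g$ and a fixed $\epsilon>0$.

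If $X^{\rm out}$ is the final hidden state, token $a$ has logit $\langle E_a,X^{\rm out}_i\rangle+b_a$ at position $i$. The loss $\mathcal L$ is the expected next-token cross-entropy, averaged over the $n$ positions. All parameters are trained.

The activation $\phi$ is real-analytic and not a polynomial, for example GELU or SiLU. Where indicated, we also allow ReLU.

**Collapsed Points.** Write
$$E_a=\bar{\mathbf e}+\Delta(a),\qquad b_a=\log\pi_a+b_0+\beta(a),\qquad \Delta\in\mathcal F^d,\quad\beta\in\mathcal F.$$
Let $\omega$ collect $\bar{\mathbf e}$, $b_0$, the position embeddings, and all weights and gains. Then $(\omega,\Delta,\beta)$ are affine coordinates on the parameter space.

**Definition 2.1.** A **collapsed point** is a parameter of the form $(\omega,0,0)$. A **collapsed local minimum** is a collapsed point that is a local minimum of $\mathcal L$ with respect to all parameters.

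Every collapsed point predicts $\pi$ and has loss $\mathcal L_{\rm freq}$.

Let $\Delta_x$ be the matrix with rows $\Delta(x_1),\dots,\Delta(x_n)$, and write $X^{\rm out}=F_\omega(\Delta_x)$. By causality,
$$F_\omega(U)_i=\mathbf h_i+\sum_{j\le i}U_jJ_{ij}+O(\|U\|_F^2)$$
for some $\mathbf h_i\in\mathbb R^d$ and $J_{ij}\in\mathbb R^{d\times d}$. We denote the full Jacobian by $\mathcal J$ and set $\bar{\mathbf h}=\frac1n\sum_i\mathbf h_i$. We write $\langle\Delta,\mathbf h\rangle\in\mathcal F$ for the function $a\mapsto\langle\Delta(a),\mathbf h\rangle$, and $f\otimes\mathbf u\in\mathcal F^d$ for $a\mapsto f(a)\mathbf u$. Finally, $\|\Delta\|^2=\mathbb E|\Delta(x_1)|^2$.

## 3 Theoretical Results

We first reduce the Hessian of the deep network to one quadratic form. We then ask whether some choice of weights makes this form positive, and finally whether random weights do.

### 3.1 Curvature at Collapse

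Define $Q_\omega=V-\Psi_2$, where
$$V(\Delta)=\frac1{2n}\sum_i\|\langle\Delta,\mathbf h_i-\bar{\mathbf h}\rangle\|^2,\qquad \Psi_2(\Delta)=\frac1n\sum_{j\le i}\mathbb E\langle\Delta(x_{i+1}),\Delta(x_j)J_{ij}\rangle .$$
We call $(\omega,0,0)$ a **trap** if $Q_\omega$ is positive definite.

**Theorem 3.1.** Every collapsed point is stationary. Locally uniformly in $\omega$,
$$\mathcal L=\mathcal L_{\rm freq}+\tfrac12\|\beta+\langle\Delta,\bar{\mathbf h}\rangle\|^2+Q_\omega(\Delta)+O\big((\|\Delta\|+\|\beta\|)^3\big).\tag{1}$$

(i) **Saddles.** If $Q_\omega$ takes a negative value, the point is a strict saddle, meaning that its Hessian has a negative eigenvalue.

(ii) **Attraction.** A trap is a local minimum. From every point of some neighborhood, gradient descent with a sufficiently small constant step converges geometrically to a collapsed point.

The same holds for ReLU if no preactivation vanishes at the point.

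**Remark.** The term $\Psi_2$ is the gain from using the context. The term $V$ is the cost of making predictions depend on position. If $\Sigma$ is the covariance matrix of $\mathbf h_1,\dots,\mathbf h_n$, Cauchy–Schwarz gives
$$Q_\omega(\Delta)\ge\big(\tfrac12\lambda_{\min}(\Sigma)-\|\mathcal J\|\big)\|\Delta\|^2 .$$
The adjoint of $\mathcal J$ is the backward pass. Backward contraction of the kind studied by Wang et al. (2026) therefore favors a trap, provided the output still varies across positions in every direction.

### 3.2 Existence of Collapsed Local Minima

The covariance $\Sigma$ has rank at most $n-1$, so $V$ can protect every direction only when $d<n$. At larger width the remaining directions are governed by the data.

**Theorem 3.2.** Fix any depth, any number of heads, and any of the three normalization schemes.

(i) **Narrow Networks.** If $d<n$, every source has a trap.

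(ii) **Wide Networks.** If $d\ge n$, a trap exists if and only if there are reals $c_1,\dots,c_n$ with
$$\sum_{k=1}^nc_kM_k(f,f)>0\quad\text{for all nonzero }f\in\mathcal F.\tag{D}$$

(iii) **Suboptimality.** If $M_k(f,f)\neq0$ for some $k$ and $f$, then $\inf\mathcal L<\mathcal L_{\rm freq}$. Every collapsed local minimum is then non-global.

Parts (i) and (iii) also hold for ReLU.

When (D) fails, a collapsed point may still be a local minimum because of higher-order terms. To describe this case, let
$$K=\{f\in\mathcal F:\ M_k(f,\cdot)=M_k(\cdot,f)=0\text{ for all }k\le n\}.$$

**Theorem 3.3.** Let $d\ge n+3$ and $LH\ge2$. A collapsed local minimum exists if and only if both of the following hold.

(A) There are reals $c_k$ with $\sum_kc_kM_k(f,f)>0$ for all $f\in\mathcal F\setminus K$.

(B) $\mathbb E[f(x_j)g(x_k)w(x_{n+1})]=0$ for all $f,g,w\in K$ and $j,k\le n$.

The hypothesis $LH\ge2$ is needed only for the necessity of (B).

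For a Markov chain these conditions reduce to linear algebra. Let $P$ be its transition matrix and $P^*$ its time reversal, which is the adjoint of $P$ in $L^2(\pi)$.

**Corollary 3.4.** Let the source be a stationary Markov chain.

(i) If $P$ is invertible and $n\ge v-1$, there is a non-global trap at every width and depth. If $P$ is also reversible, $n\ge2$ suffices.

(ii) If $n\ge v-1$ and $d\ge n+3$, a collapsed local minimum exists if and only if $\ker P=\ker P^*$.

(iii) If $n<v-1$ and $d\ge n+3$, some invertible $P$ with positive entries has no collapsed local minimum.

(iv) Almost every chain of order $m$ has a non-global trap at every width and depth once $n\ge v^m-1$.

The laws of all sources form a polytope, which we equip with Lebesgue measure on its affine hull.

**Corollary 3.5.** If $n\ge v(v-1)/2$, almost every source has a non-global trap at every width and depth. If $n<v(v-1)/2$ and $d\ge n+3$, a nonempty open set of sources has no collapsed local minimum.

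**Remark.** These minima have open basins of attraction and persist under unlimited overparameterization. They do not rely on dead neurons, since the loss is analytic.

**Comparison with Untied Embeddings and LayerNorm.** The traps require that any change to the input embedding also change the output head. Two modifications break this link. For an untied model, call a point collapsed if each of its two embedding matrices has identical rows and it predicts $\pi$.

**Proposition 3.6.** Suppose $M_1\ne0$. An untied model has no collapsed local minimum. Neither does a tied Pre-Norm or Post-Norm model with $d\ge2$ in which RMSNorm is replaced by LayerNorm with learned gains.

The first statement extends the one-layer saddle result of Makkuva et al. (2024a). The second shows that mean subtraction changes the answer.

### 3.3 Effect of Depth at Random Weights

Depth does not affect whether traps exist. It does affect whether typical weights form one.

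**Theorem 3.7.** Consider a No-Norm network with ReLU, GELU, or SiLU activation and $d_{\rm ff}=rd$ for an integer $r\ge1$. Set $\bar{\mathbf e}=0$, and draw all weight and position-embedding entries independently from $\mathcal N(0,\kappa/d)$. Fix the source and $L,H,r,\kappa$. The following hold with probability tending to one as $d\to\infty$.

(i) **Shallow Networks.** If $M_1(f,f)<0$ for all $f\neq0$ and $L\le c_0/\kappa^2$, the collapsed point is a trap. The constant $c_0>0$ depends only on the source, $n$, and $r$.

(ii) **Deep Networks.** If $M_1(f,f)\ne0$ for some $f$ and $L\ge2+8/(r\kappa^2)$, the collapsed point is a strict saddle. The least eigenvalue of $Q_\omega$ is at most a negative constant independent of $d$.

**Remark.** A binary chain with $p+q>1$ satisfies the source hypotheses of both parts. For small $\kappa$, the curvature therefore changes sign at depth of order $\kappa^{-2}$. This gives a precise form of the effect proposed by Makkuva et al. (2024a). In case (i), Theorem 3.1 shows that gradient descent from these weights, with bias $\log\pi$ and sufficiently small token embeddings, converges to the frequency loss.

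## 4 Examples

**Binary Chains.** Here $M_1(f,f)=(1-p-q)\|f\|^2$. Take a No-Norm network of any depth with zero branches. For $\|f\|=1$,
$$Q_\omega(f\otimes\mathbf u)=\mathbf u\big(\tfrac12\Sigma+(p+q-1)I\big)\mathbf u^\top,$$
where $\Sigma$ is the covariance of the position embeddings. Setting $\Sigma=0$ recovers the condition $p+q>1$. If $\Sigma\succ2I$, the point is a trap for all $p,q$.

**Topic Mixtures.** Draw a random distribution $\xi$ on $[v]$, then draw tokens independently from it. Every lag has $M_k(f,f)=\operatorname{Var}(\sum_a\xi_af(a))$. If the support of $\xi$ affinely spans the simplex, (D) holds at every context length, however large the vocabulary.

**Noisy Parity.** Let $n=2$, with tokens $\pm1$ and law $(1+\delta x_1x_2x_3)/8$, where $0<\delta<1$. Then $K=\mathcal F$, so (A) is vacuous, but (B) fails. A network with $d\ge5$ and $LH\geq2$ has no collapsed local minimum. Independent uniform tokens have the same lag covariances and satisfy both conditions. Thus (B) cannot be dropped.

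## 5 Limitations

We classify collapsed points only, and other local minima may exist. The model has learned position embeddings, an output bias, and no weight decay. The results for wide normalized networks use $\epsilon>0$, and their constructions place hidden states at a scale small compared with $\sqrt\epsilon$. Traps are classified at every width. For degenerate minima, necessity is not proved when $n\le d\le n+2$, and the necessity of (B) is not proved when $L=H=1$.

Theorem 3.7 is a large-width statement about one stationary point. It does not prove global convergence of deep models or predict the depth at which a particular small experiment escapes.

## 6 Conclusion

Adding layers to a weight-tied Transformer does not remove its unigram traps. Their existence is decided by the width, the context length, and the lag covariances of the source. Depth acts instead on the Jacobian at random weights: in a wide, sufficiently deep network its symmetric part is indefinite, which opens a descent direction.

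# Appendix

Appendix A discusses earlier work and Appendix B lists notation. Appendices C, D, and E prove the results of Sections 3.1, 3.2, and 3.3.

## A Related Works

**Transformers on Markov Data.** The closest results are those of Makkuva et al. (2024a,b). In the reduced model of the second paper, the feed-forward weight can reverse the sign of the curvature. Lemma D.3 uses that effect separately at each position. Chen et al. (2026) study the stages of one-layer training, and Varre et al. (2025) show that lower-order in-context predictors are nearly stationary. Choi et al. (2026) give training guarantees for embedding-only models with weight decay.

**Collapse and Vanishing Gradients.** Noci et al. (2022) show that rank collapse suppresses query and key gradients. Wang et al. (2026) show that all gradients in collapsed layers vanish at the frequency distribution. Keriven (2025) finds related near-stationary points in deep graph networks. Our results concern the terms of order two through four at such points.

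**Bad Minima of Wide Networks.** Fukumizu & Amari (2000) decide local minimality along a critical manifold through a definiteness condition, as Theorem 3.1 does. Christof & Kowalczyk (2022) obtain bad minima for all non-affine targets when the activation has an affine segment. For smooth fully connected networks, Petzka & Sminchisescu (2018) construct non-attracting regions of minima. Ding et al. (2019) construct bad minima at every depth for a null set of labels, and with one hidden layer for a set of positive measure. Corollary 3.5 concerns a different architecture, in which attracting minima occur for almost all data.

## B Appendix Notation Table

| Symbol | Meaning |
|---|---|
| $\mathcal F$ | Centered functions of one token |
| $M_k$, $K$ | Lag covariances and their common null space |
| $\Delta$, $\beta$, $\omega$ | Centered embedding, centered bias offset, remaining parameters |
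| $\mathbf h_i$, $J_{ij}$ | Outputs and Jacobian blocks at a collapsed point |
| $\Psi_2$, $\Psi_3$ | Quadratic and cubic parts of $\Psi$ in (2) |
| $\mathbf e_j$ | Standard basis vector |
| $c$, $C$ | Positive constants that may change between uses |

## C Curvature at Collapse: Details and Proofs

**Proof of Theorem 3.1.** For $z\in\mathcal F$, let $\Lambda(z)=\log\sum_a\pi_ae^{z(a)}$. Jensen's inequality gives $\Lambda\ge0$, and Taylor expansion gives $\Lambda(z)=\frac12\|z\|^2+O(\|z\|^3)$.

Logit terms that do not depend on $a$ cancel in the softmax, and $\mathbb E\beta(x_{i+1})=0$. Hence
$$\mathcal L-\mathcal L_{\rm freq}=\frac1n\sum_i\mathbb E\,\Lambda\big(\beta+\langle\Delta,F_\omega(\Delta_x)_i\rangle\big)-\Psi(\Delta),\qquad \Psi(\Delta)=\frac1n\sum_i\mathbb E\langle\Delta(x_{i+1}),F_\omega(\Delta_x)_i\rangle.\tag{2}$$
The linear part of $\Psi$ is $\frac1n\sum_i\langle\mathbb E\Delta(x_{i+1}),\mathbf h_i\rangle=0$. This is the zero-sum cancellation. Therefore $\Psi=\Psi_2+\Psi_3+O(\|\Delta\|^4)$ for a cubic form $\Psi_3$.

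The quadratic part of the first term in (2) is
$$\frac1{2n}\sum_i\|\beta+\langle\Delta,\mathbf h_i\rangle\|^2=\tfrac12\|\beta+\langle\Delta,\bar{\mathbf h}\rangle\|^2+V(\Delta).$$
This proves (1), with a locally uniform remainder by smoothness. Stationarity follows. Taking $\beta=-\langle\Delta,\bar{\mathbf h}\rangle$ proves (i).

For (ii), put $y=(\Delta,\beta)$ and $\mathcal E=\mathcal L-\mathcal L_{\rm freq}$. Both $\mathcal E$ and $\nabla\mathcal E$ vanish on $\{y=0\}$, and the Hessian in $y$ is positive definite at the trap. On a small ball around the trap we therefore have
$$c|y|^2\le\mathcal E\le C|y|^2,\qquad c|y|\le|\nabla\mathcal E|\le C|y|,\qquad\|\nabla^2\mathcal E\|\le C.$$
In particular, the trap is a local minimum.

For a step size $\eta\le1/C$, every step inside the ball satisfies
$$\mathcal E_{t+1}\le\mathcal E_t-\tfrac\eta2|\nabla\mathcal E_t|^2\le(1-c'\eta)\mathcal E_t.$$
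If the iterates up to time $t$ lie in the ball, the next step has length at most $C'\eta(1-c'\eta)^{t/2}|y_0|$. These bounds sum to at most $C''|y_0|$. By induction, a trajectory that starts close enough to the trap stays in the ball. It converges geometrically, and its limit has $y=0$.

For ReLU with nonzero preactivations the loss is analytic near the point, so the same proof applies. ∎

## D Existence of Collapsed Local Minima: Details and Proofs

### D.1 Three Constructions

For a No-Norm parameter $\omega$ and $\rho>0$, define $\omega[\rho]$ as follows. Multiply $\bar{\mathbf e}$, every $\mathbf p_i$, and every $W_2$ by $\rho$, and divide every $W_Q,W_K,W_1$ by $\rho$. On input $\rho U$, scores and preactivations are unchanged, so
$$F_{\omega[\rho]}(\rho U)=\rho F_\omega(U).\tag{3}$$

**Lemma D.1 (Logit scale).** For each $\Gamma>0$ there is an invertible linear change of parameters, preserving the set of collapsed points, that replaces $F_\omega$ by $\Gamma F_\omega$ in (2). It replaces $Q_\omega$ by $\Gamma^2V-\Gamma\Psi_2$.

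*Proof.* With normalization, multiply the last gain by $\Gamma$. Without it, use $(\omega,\Delta,\beta)\mapsto(\omega[\rho],\rho\Delta,\beta)$ with $\rho=\sqrt\Gamma$, and apply (3). ∎

**Lemma D.2 (Adding normalization).** For every No-Norm parameter $\omega$ there are Pre-Norm parameters $\omega_\lambda$, $\lambda>0$, such that $\lambda^{-1}\mathbf h_i$, $J_{ij}$, and $\lambda\Psi_3$ converge as $\lambda\to0$ to the quantities $\mathbf h_i$, $J_{ij}$, and $\Psi_3$ of $\omega$. The same holds for Post-Norm.

*Proof.* Use the weights $\omega[\lambda]$ and set every gain entry to $\sqrt\epsilon$. Then $\lambda^{-1}F_{\omega_\lambda}(\lambda U)$ is computed by the network $\omega$ with the maps
$$\mathbf x\mapsto\mathbf x\big/\sqrt{1+\lambda^2|\mathbf x|^2/(d\epsilon)}$$
inserted at the normalization sites. This function is jointly analytic in $(\lambda,U)$, including at $\lambda=0$, where it equals $F_\omega(U)$. Compare Taylor coefficients of orders zero, one, and two in $U$. ∎

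Define $N_i=M_1+\frac1i(M_1+\dots+M_i)$ for $1\le i\le n$. The coefficient matrix is triangular with nonzero diagonal, so the $N_i$ and the $M_k$ have the same linear span. Let $\Delta_1,\dots,\Delta_d\in\mathcal F$ be the coordinates of $\Delta$.

**Lemma D.3 (Prefix averaging).** For any $t\in\mathbb R^n$ and $\chi\in\mathbb R$, put $\gamma_i=1+\chi\phi'(t_i)$. At every depth there is a No-Norm parameter with
$$J_{ij}=\gamma_i(I+C_n)_{ij}I_d,\qquad\Psi_2(\Delta)=\frac1n\sum_{\nu=1}^d\sum_{i=1}^n\gamma_iN_i(\Delta_\nu,\Delta_\nu).\tag{4}$$
Every sufficiently small $\gamma\in\mathbb R^n$ arises in this way.

*Proof.* In the first layer take $W_Q=W_K=0$ and $W_V=W_O=I$. The attention sublayer is then $X\mapsto(I+C_n)X$. Use $d$ neurons to make the feed-forward sublayer $Y\mapsto Y+\chi\phi(Y)$. Set all later branches to zero.

Since $I+C_n$ is invertible, we can choose the position embeddings so that, at $U=0$, every entry in row $i$ of $Y$ equals $t_i$. The chain rule gives $J_{ij}$. Stationarity gives the formula for $\Psi_2$, because the pair $(x_j,x_{i+1})$ has lag $i+1-j$.

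The range of $\phi'$ contains an open interval. Choose $y_0\ne0$ in it and take $\chi=-1/y_0$. Each $\gamma_i$ then ranges independently over an interval around zero. ∎

### D.2 Proof of Theorem 3.2

(i) Set every $W_O$ and $W_2$ to zero and every gain to one. The network acts on each row by one map, which is a local diffeomorphism at the origin. Since $n\ge d+1$, we can choose positions so that the $\mathbf h_i$ affinely span $\mathbb R^d$. Then $V$ is positive definite, and so is $\Gamma^2V-\Gamma\Psi_2$ for large $\Gamma$. Lemma D.1 gives a trap. For ReLU, choose nonzero input rows and generic matrices $W_1$, so that no preactivation vanishes.

(ii) Suppose $\omega$ gives a trap. Since $d\ge n$, some $\mathbf u\neq0$ is orthogonal to every $\mathbf h_i-\bar{\mathbf h}$. For $f\ne0$,
$$0<Q_\omega(f\otimes\mathbf u)=-\frac1n\sum_{j\le i}(\mathbf uJ_{ij}\mathbf u^\top)\,M_{i+1-j}(f,f),\tag{5}$$
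which gives (D).

Conversely, (D) gives an arbitrarily small $\gamma$ for which $f\mapsto\sum_i\gamma_iN_i(f,f)$ is negative definite. By Lemma D.3, $\Psi_2$ is negative definite for some No-Norm network. This is an open condition on $\mathcal J$, so Lemma D.2 transfers it to the other schemes. Since $V\ge0$, we obtain a trap.

(iii) Some $N_i(f,f)$ is nonzero. As $\phi'$ takes at least two values, we can choose $t$ with $\sum_i\phi'(t_i)N_i(f,f)\ne0$. By (4), a suitable $\chi$ gives $\Psi_2(f\otimes\mathbf e_1)>0$. Lemma D.2 transfers this to the other schemes. Then $\Gamma^2V-\Gamma\Psi_2$ takes a negative value for small $\Gamma$, and (1) yields a loss below $\mathcal L_{\rm freq}$.

For ReLU, take all $t_i\ne0$. Every neuron with a nonzero output weight then has nonzero preactivations. This suffices for both lemmas and for the expansion in $(\Delta,\beta)$. ∎

### D.3 Proof of Theorem 3.3 (Sufficiency)

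Write $\Delta=\Delta^0+\Delta^\perp$ with $\Delta^0\in K^d$ and $\Delta^\perp\in(K^\perp)^d$. By the definition of $K$, every network satisfies $\Psi_2(\Delta)=\Psi_2(\Delta^\perp)$.

By (A), there is a small $\gamma$ for which $\sum_i\gamma_iN_i$ is negative definite on $K^\perp$. After a perturbation we may assume $\gamma_1\ne0$. The network of Lemma D.3 then satisfies
$$\Psi_2(\Delta)\le-c\|\Delta^\perp\|^2,\qquad\mathbb E\|\langle\Delta,\Delta(x_1)J_{11}\rangle\|^2\ge c\|\Delta\|^4.\tag{6}$$
For the second bound, note that $J_{11}=2\gamma_1I$. With $A=\mathbb E[\Delta(x_1)^\top\Delta(x_1)]$, the left side equals $4\gamma_1^2\|A\|_F^2\ge4\gamma_1^2(\operatorname{tr}A)^2/d$, and $\operatorname{tr}A=\|\Delta\|^2$.

By homogeneity and compactness, (6) survives small changes of $\mathcal J$, with a smaller $c$. By Lemma D.2, each normalization scheme therefore has a bounded open set $\Omega$ of parameters on which (6) holds. All constants below are uniform on $\Omega$.

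By causality, $\Psi_3$ is a linear combination of moments $\mathbb E[\Delta_\nu(x_j)\Delta_{\nu'}(x_k)\Delta_{\nu''}(x_{i+1})]$ with $j,k\le i$. Condition (B) and stationarity show that it vanishes on $K^d$. Thus $|\Psi_3(\Delta)|\le C\|\Delta^\perp\|\|\Delta\|^2$. For small $\Delta$, completing the square gives
$$\Psi(\Delta)\le-c\|\Delta^\perp\|^2+C\|\Delta^\perp\|\|\Delta\|^2+C\|\Delta\|^4\le C'\|\Delta\|^4.\tag{7}$$

Let $z=\langle\Delta,F_\omega(\Delta_x)_1\rangle$, a random element of $\mathcal F$. We have
$$z-\mathbb Ez=\langle\Delta,\Delta(x_1)J_{11}\rangle+O(\|\Delta\|^3).$$
By (6), $\mathbb E\|z-\mathbb Ez\|^2\ge\frac c2\|\Delta\|^4$ for small $\Delta$.

Now apply Lemma D.1 with a fixed $\Gamma>8nC'/c$. In (2), discard the nonnegative terms with $i\ge2$, and use $\Lambda(\cdot)\ge\frac14\|\cdot\|^2$ near zero. For all $\omega\in\Omega$ and all sufficiently small $(\Delta,\beta)$,
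$$\mathcal L-\mathcal L_{\rm freq}\ge\frac1{4n}\mathbb E\|\beta+\Gamma z\|^2-\Gamma\Psi(\Delta)\ge\Big(\frac{c\Gamma^2}{8n}-C'\Gamma\Big)\|\Delta\|^4\ge0.$$
The change of parameters is a homeomorphism, so this inequality holds on a full neighborhood of a collapsed point. ∎

### D.4 Proof of Theorem 3.3 (Necessity)

We turn local minimality into identities that are analytic in $\omega$, and then evaluate them on a convenient network.

**Step 1: Directions with no positional cost.** If a collapsed local minimum exists, then $(\omega,0,0)$ is a local minimum for every $\omega$ in some open set $\Omega$, because all collapsed points have the same loss.

Let $D$ have rows $\mathbf h_i-\mathbf h_n$ for $i<n$, and define
$$R=\det(DD^\top)I-D^\top\operatorname{adj}(DD^\top)D.$$
This matrix is analytic in $\omega$ and satisfies $RD^\top=0$. Hence $\langle\Delta R,\mathbf h_i-\bar{\mathbf h}\rangle=0$ for all $i$. Along the curve $(\omega,\,t\Delta R,\,-t\langle\Delta R,\bar{\mathbf h}\rangle)$, the arguments of $\Lambda$ in (2) are $O(t^2)$. Therefore
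$$\mathcal L-\mathcal L_{\rm freq}=-t^2\Psi_2(\Delta R)-t^3\Psi_3(\Delta R)+O(t^4).$$
For $\omega\in\Omega$, the form $q(\Delta)=\Psi_2(\Delta R)$ must be negative semidefinite. It vanishes on $K^d$, so also
$$\Psi_3(\Delta R)=0\qquad\text{for all }\Delta\in K^d.\tag{8}$$

Call a finite family $(f_\nu)$ in $\mathcal F$ *white* if $\sum_\nu M_k(f_\nu,f_\nu)=0$ for every $k\le n$. As in (5), $q(f\otimes\mathbf u)$ is a linear combination of the $M_k(f,f)$ with coefficients independent of $f$. For a white family, $\sum_\nu q(f_\nu\otimes\mathbf u)=0$, and so each summand is zero. A zero of a semidefinite form lies in its kernel. Writing $q(\cdot,\cdot)$ for the symmetric bilinear form, we get
$$q(f_\nu\otimes\mathbf u,\Delta)=0\qquad\text{for all }\mathbf u\text{ and }\Delta.\tag{9}$$

**Step 2: Analytic continuation.** The left sides of (8) and (9) are analytic on the connected parameter space, so both identities hold for every $\omega$. They also hold for every No-Norm network. Indeed, $R$ is a homogeneous polynomial in the $\mathbf h_i$, so we may rescale the identities for $\omega_\lambda$ and let $\lambda\to0$ in Lemma D.2.

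**Step 3: A test network.** Take $\bar{\mathbf e}=0$ and $\mathbf p_i=\mathbf e_i$. Consider only directions
$$\Delta=f\otimes\mathbf e_{n+1}+g\otimes\mathbf e_{n+2}+w\otimes\mathbf e_{n+3}.$$
No branch will write to the first $n$ coordinates, so they always encode the position.

One head uses the sum of these $n$ coordinates, which equals one, as a scalar query. Its scalar key is an arbitrary linear function of the same coordinates. Its last attention row is therefore an arbitrary positive probability vector $a\in\mathbb R^n$. This head reads and writes coordinate $n+1$. A second head, in the same or another layer, does likewise for coordinate $n+2$, with last row $a'$.

With $\alpha=\mathbf e_n+a$ and $\alpha'=\mathbf e_n+a'$, the sum of coordinates $n+1$ and $n+2$ at position $n$ becomes
$$\zeta_n=\sum_j\alpha_jf(x_j)+\sum_k\alpha'_kg(x_k).$$
Define $\zeta_i$ in the same way at the other positions. The possible vectors $\alpha$ span $\mathbb R^n$, as do the vectors $\alpha'$.

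Two neurons of the last feed-forward branch add $\phi(t_i+\zeta_i)-\phi(t_i)$ to coordinate $n+3$ at position $i$. The numbers $t_i$ are arbitrary, since they are read from the position coordinates. All other weights are zero.

For this network $\mathbf h_i=\mathbf e_i$, so $\det(DD^\top)=n$ and $\Delta R=n\Delta$. The only part of $n\Psi(\Delta)$ that depends on $t_n$ is
$$\mathbb E\big[w(x_{n+1})(\phi(t_n+\zeta_n)-\phi(t_n))\big]=\phi'(t_n)\,\mathbb E[w(x_{n+1})\zeta_n]+\tfrac12\phi''(t_n)\,\mathbb E[w(x_{n+1})\zeta_n^2]+O(\|\Delta\|^4).$$
Neither $\phi'$ nor $\phi''$ is constant.

**Step 4: Condition (A).** Set $g=0$, so that the second head is not needed. Suppose $f$ or $w$ belongs to a white family. By (9), $q(f\otimes\mathbf e_{n+1},w\otimes\mathbf e_{n+3})=0$. Varying $t_n$ gives $\sum_j\alpha_jM_{n+1-j}(f,w)=0$, and varying $\alpha$ gives $M_k(f,w)=0$ for all $k$. Thus every member of a white family lies in $K$.

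Suppose (A) fails. Then $K^\perp\neq0$, and the span of the symmetrized $M_k$ on $K^\perp$ misses the open cone of positive definite forms. Separation gives a nonzero positive semidefinite tensor $\sum_\nu f_\nu\otimes f_\nu$, with $f_\nu\in K^\perp$, that annihilates this span. This is a white family with a nonzero member in $K^\perp$, a contradiction.

**Step 5: Condition (B).** Let $f,g,w\in K$. Varying $t_n$ in (8) gives $\mathbb E[w(x_{n+1})\zeta_n^2]=0$. Subtracting the same identity with $f=0$ and with $g=0$ leaves
$$\sum_{j,k}\alpha_j\alpha'_k\,\mathbb E[f(x_j)g(x_k)w(x_{n+1})]=0.$$
Since $\alpha$ and $\alpha'$ range independently over spanning sets, (B) follows. ∎

### D.5 Proof of Corollary 3.4

The space $\mathcal F$ is invariant under $P$ and $P^*$ and contains both kernels. We have $M_k(f,g)=\langle f,P^kg\rangle$, so $K=\ker P\cap\ker P^*$.

(i) By Cayley–Hamilton, an invertible operator on the $(v-1)$-dimensional space $\mathcal F$ satisfies $I=\sum_{k=1}^{v-1}c_kP^k$ for some reals $c_k$. This gives (D). In the reversible case, $M_2(f,f)=\|Pf\|^2$ gives (D). Apply Theorem 3.2.

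(ii) If $w\in K$, then $\mathbb E[w(x_{n+1})\mid x_1,\dots,x_n]=(Pw)(x_n)=0$, so (B) always holds.

If $Pf=0$, every $M_k(f,f)$ vanishes. Hence (A) forces $\ker P\subseteq K\subseteq\ker P^*$, and equality follows by comparing dimensions. Conversely, if the kernels agree, then $K^\perp$ is the range of $P$ on $\mathcal F$, and $P$ is invertible on it. Cayley–Hamilton on $K^\perp$ gives (A).

(iii) Take $\pi$ uniform. Let $A$ cyclically permute an orthonormal basis $f_1,\dots,f_{v-1}$ of $\mathcal F$ and annihilate constants. For small $\delta>0$, the matrix $P=\frac1v\mathbf 1\mathbf 1^\top+\delta A$ is positive, doubly stochastic, and invertible, so $K=0$. For $1\le k\le v-2$,
$$\sum_\nu M_k(f_\nu,f_\nu)=\delta^k\operatorname{tr}A^k=0.$$
Thus (A) fails.

(iv) Lift the chain to $m$-tuples. After permuting rows and columns, its transition matrix $\tilde P$ is block diagonal. There is one $v\times v$ stochastic block for each word $u\in[v]^{m-1}$, describing the transitions $(a,u)\to(u,a')$. For almost every kernel, all blocks are positive and invertible.

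Let $\tilde f$ apply $f$ to the first entry of a tuple. Then $M_k(f,f)=\langle\tilde f,\tilde P^k\tilde f\rangle$. The centered functions of tuples have dimension $v^m-1$, so the argument of (i) applies. ∎

### D.6 Proof of Corollary 3.5

Identify $\mathcal F$ with $\mathbb R^v$ modulo constants, and regard $M_k$ as a covariance form on this fixed space. Its entries are polynomials in the law of the source. The symmetric forms on this space have dimension $v(v-1)/2$.

Given symmetric $v\times v$ matrices $B_1,\dots,B_n$ with zero row sums, define
$$\mu(x)=v^{-(n+1)}\Big(1+\delta\sum_{1\le i<j\le n+1}B_{j-i}(x_i,x_j)\Big).$$
For small $\delta>0$ this is a positive law. Summing over one token removes exactly the terms that contain it. Thus $\mu$ is a source with uniform marginal and $M_k=\delta v^{-2}B_k$.

If $n\ge v(v-1)/2$, choose the $B_k$ to span all symmetric forms. The corresponding maximal minor is a nonzero polynomial in the law. For almost every source, the symmetrized $M_k$ therefore span all symmetric forms, and (D) holds. Theorem 3.2 gives the first claim.

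If $n<v(v-1)/2$, then $v\ge3$. Choose the $B_k$ linearly independent and traceless, with $B_1$ invertible modulo constants. For nearby sources, $K=0$ and the symmetrized $M_k$ remain independent. Project the identity onto the orthogonal complement of their span. The result depends continuously on the source and equals the identity at $\mu$, so it remains positive definite. It is orthogonal to every combination of the symmetrized $M_k$, so no such combination is positive definite. Hence (A) fails. ∎

### D.7 Proof of Proposition 3.6

In an untied model, let $\Delta'$ and $\Delta$ be the centered input and output embeddings. The derivation of (1) gives the form
$$V(\Delta)-\frac1n\sum_{j\le i}\mathbb E\langle\Delta(x_{i+1}),\Delta'(x_j)J_{ij}\rangle.$$
It is affine in $\Delta'$, so it can be nonnegative only if the bilinear term vanishes identically. A collapsed local minimum forces this on an open set of $\omega$, and hence for all $\omega$ by analyticity. Now take zero branches, zero input rows, and unit gains. Then $J_{ij}$ is a positive constant times $\delta_{ij}I$, and the bilinear term is nonzero because $M_1\neq0$. This is a contradiction.

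With LayerNorm, each output row is $\mathbf g\odot\mathbf z$ plus a fixed shift, where the entries of $\mathbf z$ sum to zero. Define $\mathbf u$ by $u_\nu=\prod_{\nu'\ne\nu}g_{\nu'}$. Then $\langle\mathbf u,F_\omega(U)_i\rangle$ depends on neither $i$ nor $U$. Consequently,
$$Q_\omega(\Delta+f\otimes\mathbf u)=Q_\omega(\Delta)-\frac1n\sum_{j\le i}\mathbb E\big[f(x_j)\langle\Delta(x_{i+1}),\mathbf uJ_{ij}\rangle\big].$$
This is affine in $f$. As before, a collapsed local minimum forces the last term to vanish for all $\omega$.

Take zero branches, shifts, and input rows, with unit gains except for a positive nonconstant final gain $\mathbf g$. Then $J_{ij}=c\,\delta_{ij}\,\Pi\operatorname{diag}(\mathbf g)$, where $c>0$ and $\Pi$ subtracts the mean of the coordinates. Since $\mathbf u$ is nonconstant, $\mathbf uJ_{ii}\ne0$. This again contradicts $M_1\ne0$. ∎

## E Effect of Depth at Random Weights: Details and Proofs

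We use three standard facts.

1. A $d\times rd$ matrix with independent $\mathcal N(0,\kappa/d)$ entries has operator norm at most $(2+\sqrt r)\sqrt\kappa$ with probability tending to one (Vershynin, 2018, Chapter 7).
2. The unit sphere of $\mathbb R^N$ has a $\frac14$-net of size at most $9^N$. The norm of an operator is at most twice the maximum of its bilinear form over pairs from this net (Vershynin, 2018, Chapter 4).
3. Under the normalized trace $\tau=\frac1d\operatorname{tr}$, independent $d\times d$ matrices with independent $\mathcal N(0,\kappa/d)$ entries converge in probability, in joint $*$-moments, to free circular elements of variance $\kappa$ (Voiculescu, 1991; Hiai & Petz, 2000).

All three activations satisfy $\phi(0)=0$ and $\phi'=\frac12+\psi$, where $\psi$ is odd and bounded. Almost surely no preactivation vanishes, so Theorem 3.1 applies.

With probability tending to one, all weight matrices have bounded operator norm and all position embeddings have bounded length. All hidden rows at the collapsed point then have length $O(1)$. Attention scores and their derivatives are $O(d^{-1/2})$. In operator norm, the Jacobian of the attention branch of layer $l$ is therefore
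$$U\mapsto C_nUW_V^lW_O^l\quad\text{up to an error }O(d^{-1/2}).\tag{10}$$

### E.1 Proof of Theorem 3.7 (Shallow Networks)

Choose $\delta\in(0,\frac12]$ with $M_1(f,f)\le-2\delta\|f\|^2$. If $\|\mathcal J-I\|\le\delta$, then
$$Q_\omega(\Delta)\ge-\Psi_2(\Delta)\ge\delta\|\Delta\|^2.$$
It remains to prove this bound on $\mathcal J$.

Let $\mathcal J_m$ be the Jacobian of the first $m$ sublayers, for $0\le m\le2L$. Then
$$\mathcal J_mU=\mathcal J_{m-1}U+\mathcal B_m(\mathcal J_{m-1}U)\,W^{(m)}.$$
Here $W^{(m)}$ is the output matrix of the branch, either $W_O$ or $W_2$, and $\mathcal B_m$ is the derivative of the part of the branch before it. The matrix $W^{(m)}$ is independent of everything that precedes it. By Fact 1 and the estimate behind (10), all $\|\mathcal B_m\|\le C\sqrt\kappa$ with probability tending to one, where $C$ depends only on $n$ and $r$.

Freeze the process just before the first step $m$ at which $\|\mathcal J_{m-1}-I\|>\delta$ or $\|\mathcal B_m\|>C\sqrt\kappa$. Call the final operator $\tilde{\mathcal J}$. For $U,U'$ of unit Frobenius norm, $\langle U',(\tilde{\mathcal J}-I)U\rangle$ is a sum of $2L$ conditionally centered Gaussian increments. Each has conditional variance at most $4C^2\kappa^2/d$. The exponential moment bound gives
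$$\Pr\big(|\langle U',(\tilde{\mathcal J}-I)U\rangle|>\delta/2\big)\le2\exp\Big(-\frac{\delta^2d}{64C^2L\kappa^2}\Big).$$

Set $c_0=\delta^2/(320C^2n)$. If $L\kappa^2\le c_0$, the right side is at most $2e^{-5nd}$. By Fact 2 and a union bound over $9^{2nd}$ pairs, $\|\tilde{\mathcal J}-I\|\le\delta$ with probability tending to one.

A process frozen by the first condition ends at distance greater than $\delta$ from $I$. So with probability tending to one the process is never frozen, and $\mathcal J=\tilde{\mathcal J}$. ∎

### E.2 Proof of Theorem 3.7 (Deep Networks)

Define
$$G^l=\tfrac12W_1^lW_2^l,\qquad T=(I+G^1)\cdots(I+G^L),\qquad S=\tfrac12(T+T^\top),\qquad s=r\kappa^2/4.$$
All limits below are in probability.

**Step 1: Reduction to $T$.** Let $Z$ be a fixed polynomial in $S$. We claim that
$$\tau(Z^2J_{ij})-\delta_{ij}\,\tau(Z^2S)\to0.\tag{11}$$

At position $k$, the feed-forward sublayer of layer $l$ has Jacobian $I+G^l+O^l_k$, where
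$$O_k^l=W_1^l\operatorname{diag}\big(\psi(\mathbf y_k^lW_1^l)\big)W_2^l$$
and $\mathbf y^l_k$ is its input. By (10), up to $O(d^{-1/2})$, the block $J_{ij}$ equals $\delta_{ij}T$ plus a fixed finite linear combination of ordered products. Each product contains at least one factor of the form $W_V^lW_O^l$ or $O_k^l$.

Let $X$ be the last such factor in a product. The contribution to $\tau(Z^2J_{ij})$ is $\tau(AXB)$, where $A$ depends only on the position embeddings and earlier sublayers, and $B$ depends only on $G^1,\dots,G^L$. Both have bounded norm.

If $X=W_V^lW_O^l$, then $W_O^l$ is independent of $A$, $W_V^l$, and $B$. The trace is conditionally a centered Gaussian with variance $O(d^{-2})$.

If $X=O_k^l$, expand it into $rd$ rank-one terms, one for each neuron. Each contributes $O(1/d)$ to the trace. Negating a neuron's column of $W_1^l$ and row of $W_2^l$ preserves the law of the weights and leaves $A$, $B$, and $\mathbf y_k^l$ unchanged. It negates that neuron's term, because $\psi$ is odd. The terms thus carry independent random signs, and their sum is $O(d^{-1/2})$ in probability.

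Since $\tau(Z^2T)=\tau(Z^2S)$, this proves (11).

**Step 2: Moments of $S$.** Each $G^l$ is half a sum of $r$ products of two independent square Gaussian matrices. By Fact 3, the $G^l$ converge to free elements $g_l$ with $\tau(g_lg_l^*)=s$. Their joint distribution is unchanged when any one of them is multiplied by a complex phase.

Put $t_l=(1+g_1)\cdots(1+g_l)$, $a_l=\tau(t_lt_l^*)$, and $b_l=\tau(t_l^2t_l^*)$. Phase invariance gives $\tau(t_l^k)=1$ for all $k\ge1$. If $g$ is centered and free from $\{y,z\}$, then $\tau(ygzg^*)=\tau(y)\tau(z)\tau(gg^*)$. Expanding and keeping the phase-invariant terms gives
$$a_{l+1}=(1+s)a_l,\qquad b_{l+1}=(1+s)b_l+sa_l,\qquad a_0=b_0=1.$$
With $\vartheta=Ls/(1+s)$, the solution is $a_L=(1+s)^L\ge e^\vartheta$ and $b_L=a_L(1+\vartheta)$.

The first three moments of $S$ therefore converge to
$$m_1=1,\qquad m_2=\frac{1+a_L}2,\qquad m_3=\frac{1+3b_L}4,$$
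and
$$m_2^2-m_3=\frac{a_L}4\,(a_L-1-3\vartheta).$$
The assumption $L\ge2+2/s$ says that $\vartheta\ge2$. On this range $e^\vartheta>1+3\vartheta$, so $m_3<m_2^2$.

**Step 3: A descent direction.** Fix $f$ with $M_1(f,f)\ne0$, and let $\mathbf z_1,\dots,\mathbf z_d$ be the rows of $Z$. Since $Z$ and the $\mathbf h_i$ have bounded norm, $\frac1d\sum_\nu V(f\otimes\mathbf z_\nu)=O(1/d)$. By (11),
$$\frac1d\sum_\nu Q_\omega(f\otimes\mathbf z_\nu)=-M_1(f,f)\,\tau(Z^2S)+o(1).$$

If $M_1(f,f)>0$, take $Z=I$, for which $\tau(Z^2S)\to1$. If $M_1(f,f)<0$, take $Z=S-m_2I$, for which $\tau(Z^2S)\to m_3-m_2^2<0$. In both cases the average converges to a negative constant. The directions $f\otimes\mathbf z_\nu$ have bounded norm, so the least eigenvalue of $Q_\omega$ is at most a negative constant independent of $d$. Theorem 3.1(i) completes the proof. ∎
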